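\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\sign}{sign}

\title{Nested Greedy Recombination and an\\ Online Carath\'eodory Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that greedy recombination can be run without ever discarding a feature. The underlying result is an online form of Carath\'eodory's theorem. When linear constraints on a finite probability measure are revealed one at a time, a simple randomised rule maintains exact positive representations whose supports are nested and have size $O(t)$ after $t$ constraints. The constant is absolute, whereas every deterministic rule needs order $t^2$ points on some input. We also treat constraints chosen in response to earlier outputs, as they are in the \emph{Higher Order Lipschitz Greedy Recombination Interpolation Method} (HOLGRIM) of Lyons and McLeod. Once $t$ of $\Lambda$ data points have been selected, each carrying $J$ constraints, the nested supports have size $O(tJ+t\log(e\Lambda/t))$. The logarithmic term is necessary up to a doubly logarithmic factor.
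\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Many models in scientific computing and machine learning are sums of a very large number of simple functions, called \emph{features}. Such a model becomes cheaper to use if it is replaced by a short sum of the same features. Growth-based techniques, such as the Empirical Interpolation Method \cite{BMNP04} and its generalisation \cite{MM13}, add one feature at a time and keep everything they have added. Thinning techniques, such as recombination \cite{LL12,Tch15,MJF19,COA20}, begin with the whole sum and delete terms. Recombination makes Carath\'eodory's theorem constructive: it preserves a prescribed list of linear functionals together with the positivity and total mass of the weights.

Lyons and McLeod bring these approaches together in GRIM \cite{LM22} and in its refinement HOLGRIM \cite{LM24}. In the latter, the target $\vph$ is a combination of $\n$ features that are $\Lip(\gamma)$ functions on a set $\Sigma$ of $\Lambda$ data points. Each step selects a point at which the current approximation is worst. Recombination is then applied afresh to match $\vph$ at all the points selected so far. If matching at one point takes $J$ equations, then the approximation found at step $t$ involves at most $1+tJ$ features.

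As is pointed out in the introduction of \cite{LM24}, the selected points accumulate but the features need not. Consecutive approximations may have no feature in common, so $t$ steps may use order $t^2J$ different features. Each of these must be evaluated throughout $\Sigma$ to locate the next point, and refining a stored approximation may mean replacing all of it. We ask whether this turnover is the price of positive weights.

\medskip
\noindent\textbf{MAIN GOALS}
\begin{enumerate}[label=(\arabic*)]
\item Determine how many features are needed in total when linear constraints are revealed one at a time and must always be met exactly with non-negative weights.
\item Construct a version of \textbf{HOLGRIM} whose approximations have nested supports, and control the size of those supports.
\end{enumerate}

The difficulty in (1) is that future constraints are unknown. If the whole list is available, then applying Carath\'eodory's theorem repeatedly, from the last constraint back to the first, gives nested supports of size at most $t+1$. Without this knowledge, every deterministic rule can be made to use $t^2/4$ features (cf. Theorem \ref{thm:obstruction}).

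Randomisation restores the linear bound. Our rule looks for any hyperplane separating the target from the features already chosen. It adds one feature from the target's side, with probability proportional to the original weight of the feature multiplied by its distance from the hyperplane. The \emph{Random Separation Theorem} \ref{thm:separation} shows that in dimension $T$ this can happen only $O(T+s)$ times, except with probability $e^{-s}$. There is no dependence on the number of features, their weights, their conditioning, or the way in which the hyperplanes are chosen. In particular the hyperplanes may involve only the constraints revealed so far, which yields the \emph{Online Carath\'eodory Theorem} \ref{thm:online}.

For (2), the constraints depend on earlier random choices. The exponential tail is strong enough to allow for this. The \emph{Nested HOLGRIM Theorem} \ref{thm:holgrim} retains the packing number bound of \cite{LM24} for the number of steps, and gives nested supports of size
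\[
O\bigl(tJ+t\log(e\Lambda/t)\bigr)
\]
with high probability. Nesting therefore costs only an absolute constant factor when $J\geq\log\Lambda$. The logarithm cannot be removed, even when the points are selected greedily (cf. Theorem \ref{thm:greedy}). Our upper and lower bounds for this term differ by a doubly logarithmic factor.

The closest earlier work on the problem is that of van den Bos, Sanderse, Bierbooms and van Bussel \cite{BSBB20}, who extend positive quadrature rules for a discrete measure to larger spaces. Their general guarantee is that an extension needs no more new nodes than a fresh rule, which sums to a quadratic bound. We know of no earlier linear bound. The streaming algorithm of \cite{BCN25} receives the atoms, rather than the constraints, sequentially. Positive rules with random nodes are studied for a prescribed space in \cite{MN22,BNT26,NSU26}. For independent samples from the measure itself, the number of nodes required is governed by the Tukey depth of the mean and is not bounded in terms of the dimension \cite{HLO23}. For weighted least squares, where positivity of quadrature weights is not required, samples can be reused along growing spaces with a total of order $T\log T$ \cite{ABC19}. Sampling violated constraints is familiar from linear programming \cite{Cla95} and from learning with random counterexamples \cite{AD17}.

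Our proof borrows several ideas. We measure containment of zonotopes through the volume of a Minkowski difference, as Reis and Rothvoss \cite{RR26} do in removing the logarithm from Talagrand's $\ell_1$ sparsification theorem \cite{Tal90}. Their construction chooses points with knowledge of the whole subspace. Here the sampling distributions are imposed on us, and the subspace appears only in the analysis. We combine two volumes with a mixture of exponential supermartingales in the manner of Robbins and Siegmund \cite{RS70}. The use of potentials to set step sizes is in the spirit of \cite{BSS12}.

The remaining sections are arranged in the following way. Section \ref{sec:lip} fixes notation for $\Lip(\gamma)$ functions, and Section \ref{sec:problem} states the online problem. Section \ref{sec:alg} describes the algorithm. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:lemmata} contains the estimates for a single random draw, which are assembled into the Random Separation Theorem in Section \ref{sec:separation}. Section \ref{sec:main} deduces the two main theorems and discusses their consequences.

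\section{Lipschitz Functions and Linear Functionals}
\label{sec:lip}

This section recalls the setting of \cite{LM24}. Let $V$ and $W$ be real Banach spaces of finite dimensions $d\geq1$ and $c\geq1$. Equip the tensor powers of $V$ with admissible norms in the sense of \cite[Definition 2.1]{LM24}. Let $\Sigma\subset V$ have finite cardinality $\Lambda\geq1$, and let $\gamma\in(k,k+1]$ for an integer $k\geq0$.

\begin{definition}[$\Lip(\gamma)$ Functions \cite{Ste70,LM24}]
An element of $\Lip(\gamma,\Sigma,W)$ is a tuple $\psi=(\psi^{(0)},\ldots,\psi^{(k)})$, where $\psi^{(l)}$ assigns to each point of $\Sigma$ a symmetric $l$-linear form from $V$ to $W$. Its remainders are
\[
R_l^\psi(x,y)[v]:=\psi^{(l)}(y)[v]-\sum_{j=0}^{k-l}\frac1{j!}\psi^{(l+j)}(x)\bigl[v\otimes(y-x)^{\otimes j}\bigr].
\]
Its norm is the least $M$ such that $\|\psi^{(l)}(x)\|\leq M$ and $\|R_l^\psi(x,y)\|\leq M\|y-x\|_V^{\gamma-l}$, in operator norm, for all $l\leq k$ and $x,y\in\Sigma$.
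\end{definition}

Auerbach's lemma states that a finite dimensional normed space has a basis of unit vectors whose dual basis also consists of unit vectors. Fix such bases $e_1,\ldots,e_d$ of $V$ and $w_1,\ldots,w_c$ of $W$. For $z\in\Sigma$ and $0\leq q\leq k$, let $\cT_{z,q}$ consist of the functionals
\[
\psi\mapsto w_a^*\bigl(\psi^{(l)}(z)[e_{j_1}\otimes\cdots\otimes e_{j_l}]\bigr),
\qquad 0\leq l\leq q,\quad j_1\leq\cdots\leq j_l,\quad 1\leq a\leq c.
\]
Then $\#\cT_{z,k}=cD$, where $D:=\binom{d+k}{k}$. Write $E^q_\psi(z):=\max\{|\sigma(\psi)|:\sigma\in\cT_{z,q}\}$. With these bases, expansion in coordinates gives (cf. \cite[Lemma 5.5]{LM24})
\begin{equation}\label{eq:compare}
E^q_\psi(z)\leq\max_{l\leq q}\|\psi^{(l)}(z)\|\leq cd^qE^q_\psi(z).
\end{equation}

\section{Nested Approximation Problem Formulation}
\label{sec:problem}

In this section we express the matching conditions as constraints on a probability vector. Let $I:=\{1,\ldots,\n\}$ and $\vph:=\sum_{i\in I}a_if_i$, where $a_i\neq0$ and $0<\|f_i\|_{\Lip(\gamma,\Sigma,W)}\leq A_i$. Put
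\[
C:=\sum_{i\in I}|a_i|A_i,\qquad \mu_i:=\frac{|a_i|A_i}{C},\qquad F_i:=\sign(a_i)\frac{C}{A_i}f_i.
\]
Then $\vph=\sum_i\mu_iF_i$. For every probability vector $b$, the function $u_b:=\sum_ib_iF_i$ has $\Lip(\gamma,\Sigma,W)$ norm at most $C$.

Most of the paper uses only that $\mu$ is a probability vector with positive entries on a finite set $I$. For $m,h\in\R^I$ we write
\[
m(h):=\sum_{i\in I}m_ih(i),\qquad \|h\|:=\mu(|h|),\qquad h^+:=\max\{h,0\}.
\]
We call $b\in\R^I$ \emph{exact} on a subspace $H\subset\R^I$ if $b\geq0$ and $b(h)=\mu(h)$ for all $h\in H$.

For $P\subset\Sigma$, let $H_P$ be spanned by the constants and the functions $i\mapsto\sigma(F_i)$ with $z\in P$ and $\sigma\in\cT_{z,k}$. Then $\dim H_P\leq1+cD\#P$. A vector $b$ is exact on $H_P$ precisely when it is a probability vector and every component of $\vph-u_b$ vanishes on $P$.

\begin{definition}[Online Rules]
An \emph{online rule} is given $\mu$ and then receives subspaces $H_1\subset H_2\subset\cdots$ of $\R^I$, each containing the constants. It must return a vector $b^t$ that is exact on $H_t$ before it receives $H_{t+1}$. Its \emph{cost} after $t$ steps is the cardinality of $\bigcup_{j\leq t}\support(b^j)$.
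\end{definition}

The input is \emph{oblivious} if it is fixed in advance, although unknown to the rule. It is \emph{adaptive} if $H_{t+1}$ may depend on what the rule did in the first $t$ steps. Greedy selection produces an adaptive input.

\section{The Nested HOLGRIM Algorithm}
\label{sec:alg}

The algorithm described in this section enlarges a set $S\subset I$ until no function of the following kind remains.

\begin{definition}[Witnesses]
A \emph{witness against} $S\subset I$ is a non-zero $h\in\R^I$ such that $\mu(h)\geq0$ and $h(i)\leq0$ for every $i\in S$. Its \emph{sampling distribution} is
\begin{equation}\label{eq:rho}
\rho^h_i:=\frac{\mu_ih^+(i)}{\mu(h^+)},\qquad i\in I.
\end{equation}
\end{definition}

The denominator is positive, because $2\mu(h^+)=\|h\|+\mu(h)\geq\|h\|$. The distribution $\rho^h$ gives no mass to $S$.

\begin{lemma}[Positive Weights]\label{lem:positive}
If a subspace $H\subset\R^I$ contains no witness against $S$, then some vector with support exactly $S$ is exact on $H$.
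\end{lemma}

\begin{proof}
Let $v_i\in H^*$ be evaluation at $i$, and put $\bar v:=\sum_i\mu_iv_i$. The convex cone generated by $-\bar v$ and $\{v_i:i\in S\}$ is closed. If it were a proper subset of $H^*$, some non-zero $h\in H$ would be non-positive on it, and this $h$ would be a witness. The cone therefore contains $\bar v-\sum_{i\in S}v_i$. Hence there are $\lambda,\lambda_i\geq0$ with
\[
(1+\lambda)\bar v=\sum_{i\in S}(1+\lambda_i)v_i.
\]
The weights $(1+\lambda_i)/(1+\lambda)$, for $i\in S$, have the required properties.
\end{proof}

\noindent\textbf{Nested Recombination Step}

\noindent The input is a subspace $H\subset\R^I$ and a set $S\subset I$.
\begin{enumerate}[label=(\Alph*)]
\item While $H$ contains a witness against $S$, choose any such witness $h$, draw an index from $\rho^h$, and add it to $S$.
\item Return $S$ and a vector $b$ with support $S$ that is exact on $H$.
\end{enumerate}
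Each draw adds a new index, so the loop ends. Lemma \ref{lem:positive} then provides $b$. We obtain an online rule by starting with $S_0:=\varnothing$ and applying this step to $(H_t,S_{t-1})$ to produce $(S_t,b^t)$. Combining it with the greedy selection of \cite{LM24} gives our algorithm.

\medskip
\noindent\textbf{Nested HOLGRIM}
\begin{enumerate}[label=(\Alph*)]
\item Choose an accuracy $\ep>0$ and an order $q\in\{0,\ldots,k\}$. Set $P_0:=\varnothing$, $S_0:=\varnothing$, $u_0:=0$ and $t:=1$.
\item Select $z_t\in\Sigma$ maximising $E^q_{\vph-u_{t-1}}$, and set $P_t:=P_{t-1}\cup\{z_t\}$.
\item Apply the \textbf{Nested Recombination Step} to $(H_{P_t},S_{t-1})$ to obtain $(S_t,b^t)$, and set $u_t:=u_{b^t}$.
\item If $E^q_{\vph-u_t}\leq\ep/(cd^q)$ throughout $\Sigma$, return $u_t$. Otherwise increase $t$ by one and go back to (B).
\end{enumerate}

\begin{remark}
We assume exact arithmetic. To find a witness, first look for a non-zero $h\in H$ that vanishes on $S$ and has $\mu(h)=0$. Every other witness can be normalised by $\mu(h)-\sum_{i\in S}h(i)=1$, so what remains is a linear programme with $\dim H$ variables and $\#S+2$ constraints. Given a basis of $H$, computing $\rho^h$ takes $O(\n\dim H)$ operations.
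\end{remark}

\section{Obstructions to Nesting}
\label{sec:lower}

Before analysing the algorithm we explain why it must be random, and why adaptive inputs carry an extra cost.

\begin{theorem}[\textbf{Online Obstruction}]\label{thm:obstruction}
Let $n\geq2$ and $B\geq1$ be integers, and put $t:=2nB$. There are a probability vector $\mu$ and a family of at most $tn^{2n}$ functions with the following property. An adaptive adversary who adds one function from the family at each step can force every online rule to have cost at least $tn/2$ after $t$ steps.

In particular, for $t=2n$, every deterministic online rule has cost at least $t^2/4$ on some oblivious input with $\dim H_t\leq t+1$.
\end{theorem}

\begin{proof}
Divide $I$ into $B$ blocks, each consisting of $n$ \emph{cells} of $n^2$ indices. Give each index the weight $w:=1/(Bn^3)$. A \emph{transversal} of a block contains exactly one index from each of its cells. The family consists of the indicators of all cells and transversals. It has $B(n+n^{2n})\leq tn^{2n}$ members.

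The adversary deals with the blocks in turn, and first reveals the $n$ cells of the current block. It then does the following $n$ times: it chooses a transversal of unmarked indices of positive weight, reveals it, and marks its indices.

This choice is always possible. The marked indices of the block form a disjoint union of at most $n-1$ revealed transversals, so exactness gives them total weight at most $(n-1)nw$. Each cell has weight $n^2w$, and must therefore contain an unmarked index of positive weight. After $t$ steps there are $Bn^2=tn/2$ marked indices, all of which have been used by the rule.

For the last assertion take $B=1$. The responses of a deterministic rule can be simulated, so the adversary's whole sequence can be fixed in advance.
\end{proof}

On a suitable problem, greedy selection behaves like this adversary.

\begin{theorem}[\textbf{Greedy Obstruction}]\label{thm:greedy}
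Let $n\geq2$ and $t\geq2n$ be integers, and put $M:=4tn^2$. For any $V,W,\gamma,q$ there are a set $\Sigma$ of $n+M^n$ points, features, a target and an accuracy $\ep>0$ with the following property. Run \textbf{Nested HOLGRIM} with the recombination in (C) replaced by any procedure that returns a vector exact on the current space. Then its first $t$ approximations, or all of them if it stops sooner, together use at least $tn/2$ features.
\end{theorem}

\begin{proof}
Divide $I$ into $n$ cells of $M$ indices, and take $a_i:=1/(nM)$ and $A_i:=1$. Choose points $z_Y\in V$ at mutual distances at least $1$, one for each cell $Y$ and one for each transversal $Y$. For $i\notin Y$ set $f_i^{(0)}(z_Y):=0$. For $i\in Y$ set $f_i^{(0)}(z_Y):=w_1$ if $Y$ is a cell, and $f_i^{(0)}(z_Y):=w_1/(2n)$ if $Y$ is a transversal. Let all higher components vanish. Every $f_i$ has norm $1$, so $C=1$ and $F_i=f_i$. Choose $\ep>0$ with $\ep/(cd^q)<1/(2nM)$.

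Write $b(Y):=\sum_{i\in Y}b_i$. The error $E^q_{\vph-u_b}(z_Y)$ equals
\[
\Bigl|b(Y)-\frac1n\Bigr|\quad\text{for a cell},\qquad
\frac1{2n}\Bigl|b(Y)-\frac1M\Bigr|\quad\text{for a transversal}.
\]
Since $u_0=0$, the first point selected is a cell. No point is selected twice, because the error vanishes at selected points.

Suppose that fewer than $tn/2$ features are used, and let $b$ be the weight vector after one of the first $t$ steps. Call an index \emph{marked} if it belongs to a transversal already selected. By exactness, each marked index has weight at most $1/M$.

If some cell has weight below $1/(2n)$, then its error exceeds $1/(2n)$, which bounds the error of every transversal. The algorithm continues and selects a cell.

Otherwise every cell contains an index of weight at least $1/(2tn^2)=2/M$. A heaviest transversal then has $b(Y)-1/M>1/M$, so again the algorithm continues. Every transversal has $b(Y)-1/M\geq-1/M$. Thus, if a transversal is selected next, it is a heaviest one and consists of a heaviest index from each cell. These $n$ indices have weight at least $2/M$, so they are unmarked and in use.

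The algorithm therefore performs at least $t$ steps. At least $t-n\geq t/2$ of these select transversals, which are pairwise disjoint and consist of features that have been used. This contradicts our supposition.
\end{proof}

\section{Volume and Moment Lemmata}
\label{sec:lemmata}

This section contains the estimates for a single draw. Fix a subspace $H\subset\R^I$ of dimension $T\geq1$. A choice of basis identifies $H$ with $\R^T$, so that $h(i)=\langle h,v_i\rangle$ for vectors $v_i$ spanning $\R^T$. Let $\delta_i$ be the unit mass at $i$. For $m\in\R^I_{\geq0}$ define the zonotope
\[
Z(m):=\sum_{i\in I}m_i[-v_i,v_i].
\]
Its support function is $h\mapsto m(|h|)$, and $Z(m+m')=Z(m)+Z(m')$.

A \emph{convex body} is a compact convex set with non-empty interior, and it is \emph{symmetric} if it equals its negative. We write $Q\ominus Z:=\{y:y+Z\subset Q\}$. For a compact convex set $Q$, let $\Delta_Q(v)$ be $2|v|$ times the $(T-1)$-dimensional volume of the orthogonal projection of $Q$ onto $v^\perp$. We set $\Delta_Q(0):=0$, and give a point $0$-dimensional volume $1$. The quantity $\Delta_Q(v)$ increases with $Q$. Integrating over chords parallel to $v$ gives
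\begin{equation}\label{eq:segment}
\vol\bigl(Q+\beta[-v,v]\bigr)=\vol Q+\beta\Delta_Q(v),\qquad\beta\geq0.
\end{equation}

We use two classical inequalities. Berwald's inequality \cite{Ber47} implies that a non-negative concave function $\ell$ on a convex body $\Pi$, in any dimension, satisfies
\begin{equation}\label{eq:berwald}
\int_\Pi\ell^2\leq\frac{2}{\vol\Pi}\Bigl(\int_\Pi\ell\Bigr)^2.
\end{equation}
Borell's lemma \cite{Bor74} (see \cite[Section 2.4]{BGVV14}) provides an absolute constant $L\geq1$ such that, for every probability measure $\pi$ with a log-concave density, every linear functional $\ell$ and every integer $n\geq1$,
\begin{equation}\label{eq:borell}
\int|\ell|^n\,d\pi\leq n!\Bigl(L\int|\ell|\,d\pi\Bigr)^n<\infty.
\end{equation}
From now on we fix $\eta:=1/(2304L^2)$.

\begin{lemma}[Volume Estimates]\label{lem:volume}
Let $Q\subset\R^T$ be a convex body and $m\in\R^I_{\geq0}$. Then
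\begin{align}
\vol\bigl(Q+Z(m)\bigr)&\geq\vol Q+\sum_im_i\Delta_Q(v_i),\label{eq:add}\\
\vol\bigl(Q\ominus Z(m)\bigr)&\geq\vol Q-\sum_im_i\Delta_Q(v_i).\label{eq:subtract}
\end{align}
Moreover, for every convex body $Q'\subset Q$ and every $v\in\R^T$,
\begin{equation}\label{eq:shadow}
\frac{\Delta_{Q'}(v)}{\vol Q'}\geq\frac12\cdot\frac{\vol Q'}{\vol Q}\cdot\frac{\Delta_Q(v)}{\vol Q}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:add}, add the segments one at a time, using \eqref{eq:segment} and the monotonicity of $\Delta$.

For \eqref{eq:subtract}, subtract them one at a time, using $Q\ominus(Z+Z')=(Q\ominus Z)\ominus Z'$. Subtracting $m_i[-v_i,v_i]$ from a compact convex subset of $Q$ shortens each chord parallel to $v_i$ by at most $2m_i|v_i|$ (cf. \cite[Lemma 15]{RR26}). It therefore removes volume at most $m_i\Delta_Q(v_i)$.

The estimate \eqref{eq:shadow} is immediate if $v=0$ or $T=1$. Otherwise let $\Pi'\subset\Pi$ be the projections of $Q'$ and $Q$ onto $v^\perp$. The length $\ell(y)$ of the chord of $Q$ above $y\in\Pi$ is concave and has integral $\vol Q$. The Cauchy--Schwarz inequality and \eqref{eq:berwald} give
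\[
(\vol Q')^2\leq\Bigl(\int_{\Pi'}\ell\Bigr)^2\leq\vol\Pi'\int_\Pi\ell^2\leq2\,\frac{\vol\Pi'}{\vol\Pi}(\vol Q)^2.
\]
Since $\vol\Pi'/\vol\Pi=\Delta_{Q'}(v)/\Delta_Q(v)$, this is \eqref{eq:shadow}.
\end{proof}

In the next two lemmata, $X$ is a random index with distribution $\rho$, the vector $\beta\in\R^I_{\geq0}$ is fixed, and $m_i:=\rho_i\beta_i$. Thus the random point mass $\beta_X\delta_X$ has mean $m$.

\begin{lemma}[Volume Step]\label{lem:volstep}
Let $Q$ be a symmetric convex body and put $\xi_i:=\Delta_Q(v_i)/\vol Q$. Suppose that $\beta_i\xi_i\leq1/2$ for every $i$, and set $\alpha:=\sum_im_i\xi_i$. Then
\[
Q^+:=\bigl(Q\ominus Z(m/8)\bigr)+Z(\beta_X\delta_X)
\]
is a symmetric convex body, and $\E[\vol Q/\vol Q^+]\leq e^{-\alpha/5}$.
\end{lemma}

\begin{proof}
We have $\alpha\leq1/2$. The set $Q^-:=Q\ominus Z(m/8)\subset Q$ is compact, convex and symmetric. By \eqref{eq:subtract},
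\[
\vol Q^-\geq(1-\alpha/8)\vol Q\geq\tfrac78\vol Q.
\]
Hence $Q^-$ and $Q^+$ are symmetric convex bodies. From \eqref{eq:segment} and \eqref{eq:shadow} we get
\[
\vol Q^+\geq\bigl(1+\tfrac7{16}\beta_X\xi_X\bigr)\vol Q^-.
\]
For $0\leq x\leq1/2$ we have $(1+7x/16)^{-1}\leq1-x/3$. Since $\E[\beta_X\xi_X]=\alpha$, it follows that
\[
\E\Bigl[\frac{\vol Q}{\vol Q^+}\Bigr]\leq\frac{1-\alpha/3}{1-\alpha/8}\leq1-\frac\alpha5\leq e^{-\alpha/5}.\qedhere
\]
\end{proof}

\begin{lemma}[Moment Step]\label{lem:momstep}
Let $\pi$ be a probability measure on $H$ with a log-concave density, and put $\zeta_i:=\int|g(i)|\,d\pi(g)$. Suppose that $\beta_i\zeta_i\leq\eta$ for every $i$, and set $\lambda:=\sum_im_i\zeta_i$. Then
\[
\E\int_H\exp\Bigl(\beta_Xg(X)-m(g)-\frac{m(|g|)}{64}\Bigr)\,d\pi(g)\leq e^{-\lambda/128}.
\]
\end{lemma}

\begin{proof}
Let $g$ have law $\pi$ and be independent of $X$. Denote the exponent by $Y$, so that $\E Y=-\lambda/64$. Put $U:=\beta_X|g(X)|$. By \eqref{eq:borell},
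\[
\E U^n\leq n!\,L^n\sum_i\rho_i(\beta_i\zeta_i)^n\leq n!\,L^n\eta^{n-1}\lambda.
\]
Since $m(|g|)=\E[U\mid g]$, we have $|Y|\leq U+2\E[U\mid g]$. The inequalities of Minkowski and Jensen then give $\E|Y|^n\leq3^n\E U^n$. Expanding the exponential and using $3L\eta\leq1/2$, we obtain
\[
\E e^Y\leq1-\frac\lambda{64}+\lambda\sum_{n\geq2}(3L)^n\eta^{n-1}
\leq1-\frac\lambda{64}+18L^2\eta\lambda=1-\frac\lambda{128}\leq e^{-\lambda/128}.\qedhere
\]
\end{proof}

The last lemma is a form of the standard bound on total sensitivity (cf. \cite{LS10}).

\begin{lemma}[Common Envelope]\label{lem:envelope}
There are numbers $\kappa_i\geq0$ with $\sum_i\kappa_i=2T$ such that $\rho^h_i\leq\kappa_i$ for every $i\in I$ and every non-zero $h\in H$ with $\mu(h)\geq0$.
\end{lemma}

\begin{proof}
Let $g_1,\ldots,g_T$ be an Auerbach basis of $(H,\|\cdot\|)$. Every coordinate of $h$ in this basis has modulus at most $\|h\|$, so $|h(i)|\leq\|h\|\sum_l|g_l(i)|$. As $\mu(h^+)\geq\|h\|/2$, we may take $\kappa_i:=2\mu_i\sum_l|g_l(i)|$.
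\end{proof}

\section{The Random Separation Theorem}
\label{sec:separation}

In this section we bound the number of draws for which the witnesses can remain in a fixed subspace.

\begin{definition}[Separation Processes]
Let $(\cG_j)_{j\geq0}$ be a filtration. At stage $j\geq1$ a \emph{separation process} either stops for good or chooses a witness $h_j$ against $\{X_1,\ldots,X_{j-1}\}$. Both the decision and $h_j$ are $\cG_{j-1}$-measurable. If it continues, it draws a $\cG_j$-measurable index $X_j$ whose conditional law given $\cG_{j-1}$ is $\rho^{h_j}$.

For a subspace $H\subset\R^I$, let $\tau_H$ be the largest $n\geq0$ such that at least $n$ draws are made and $h_1,\ldots,h_n\in H$.
\end{definition}

The indices drawn are distinct, so $\tau_H\leq\n$. Note also that $\{\tau_H\geq j\}\in\cG_{j-1}$.

\begin{theorem}[\textbf{Random Separation}]\label{thm:separation}
There is an absolute constant $K_0$ such that, for every $\mu$, every separation process, every fixed subspace $H\subset\R^I$ and every $s\geq0$,
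\[
\Prob\bigl(\tau_H>K_0(\dim H+s)\bigr)\leq e^{-s}.
\]
\end{theorem}

The proof treats $\mu$ as a reserve of mass. At each draw we withdraw part of the reserve and deposit, at the drawn index, a point mass whose mean is the amount withdrawn. The amounts are small enough that the reserve and the deposits together still imitate $\mu$ on $H$. A witness is non-positive at all the deposits, so a fixed share of its positive part must meet the reserve. Each draw then makes definite progress, and the total progress available is of order $\dim H$. None of these objects is computed by the algorithm.

\begin{proof}[Proof of Theorem \ref{thm:separation}]
Write $T:=\dim H$ and $\tau:=\tau_H$. If $T=0$ then $\tau=0$, so assume $T\geq1$ and use the notation of Section \ref{sec:lemmata}.

\medskip\noindent\emph{Step 1: Construction.}
For $0\leq j\leq\tau$ we construct withdrawn mass $\omega_j$ with $0\leq\omega_j\leq\mu$, deposited mass $b_j\geq0$ supported in $\{X_1,\ldots,X_j\}$, and a symmetric convex body $Q_j$. They will satisfy
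\begin{gather}
Q_j+Z(\omega_j/8)\subset Z(\mu/16+b_j),\label{eq:inv1}\\
G_j:=\int_He^{\Psi_j(g)}\,dg<\infty,\qquad\text{where}\quad
\Psi_j(g):=(b_j-\omega_j)(g)-\frac{(\mu+\omega_j)(|g|)}{64}.\label{eq:inv2}
\end{gather}
Both hold for $\omega_0:=0$, $b_0:=0$ and $Q_0:=Z(\mu/16)$.

Let $1\leq j\leq\tau$ and put $\rho:=\rho^{h_j}$. The function $\Psi_{j-1}$ is concave, so $\pi(dg):=G_{j-1}^{-1}e^{\Psi_{j-1}(g)}dg$ is a probability measure with a log-concave density. Define
\[
\xi_i:=\frac{\Delta_{Q_{j-1}}(v_i)}{\vol Q_{j-1}},\qquad\zeta_i:=\int|g(i)|\,d\pi(g).
\]
If $\rho_i=0$, set $\beta_i:=0$. If $\rho_i>0$, then $v_i\neq0$ and so $\xi_i>0$. In this case set
\begin{equation}\label{eq:beta}
\beta_i:=\min\Bigl\{\frac{\eta}{\xi_i+\zeta_i},\ \frac{(\mu-\omega_{j-1})_i}{\rho_i}\Bigr\}.
\end{equation}
Put $m_i:=\rho_i\beta_i$, $\alpha_j:=\sum_im_i\xi_i$ and $\lambda_j:=\sum_im_i\zeta_i$. All these quantities are $\cG_{j-1}$-measurable. With $X:=X_j$, let
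\[
\omega_j:=\omega_{j-1}+m,\qquad b_j:=b_{j-1}+\beta_X\delta_X,\qquad
Q_j:=\bigl(Q_{j-1}\ominus Z(m/8)\bigr)+Z(\beta_X\delta_X).
\]

The second term in \eqref{eq:beta} ensures that $\omega_j\leq\mu$. The inclusion \eqref{eq:inv1} is preserved because $(Q\ominus Z)+Z\subset Q$. The first term in \eqref{eq:beta} allows us to apply Lemmas \ref{lem:volstep} and \ref{lem:momstep} conditionally on $\cG_{j-1}$. The exponent in the latter is exactly $\Psi_j-\Psi_{j-1}$. Thus $Q_j$ is a symmetric convex body, and
\begin{equation}\label{eq:drift}
\E\Bigl[\frac{\vol Q_{j-1}}{\vol Q_j}\Bigm|\cG_{j-1}\Bigr]\leq e^{-\alpha_j/5},\qquad
\E\Bigl[\frac{G_j}{G_{j-1}}\Bigm|\cG_{j-1}\Bigr]\leq e^{-\lambda_j/128}.
\end{equation}
In particular $G_j$ is finite for every value of $X$ that has positive conditional probability, which gives \eqref{eq:inv2}.

\medskip\noindent\emph{Step 2: Every witness meets the reserve.}
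Fix $1\leq j\leq\tau$. Abbreviate $h:=h_j$, $\omega:=\omega_{j-1}$ and $b:=b_{j-1}$, and put $\nu:=\mu-\omega+b$. Since $0\in Q_{j-1}$, comparing support functions in \eqref{eq:inv1} gives $b(|h|)\geq\omega(|h|)/8-\|h\|/16$. Hence
\[
\nu(|h|)\geq(\mu-\omega)(|h|)+\frac{\omega(|h|)}8-\frac{\|h\|}{16}\geq\frac{\|h\|}{16}.
\]
The function $\Psi_{j-1}$ is continuous and positively homogeneous. If it were positive somewhere, it would be positive on an open cone, contradicting \eqref{eq:inv2}. Thus $\Psi_{j-1}(-h)\leq0$. Together with $\mu(h)\geq0$ and $\omega\leq\mu$, this gives
\[
\nu(h)=\mu(h)+(b-\omega)(h)\geq-\frac{\|h\|}{32}.
\]
Since $h$ is a witness, $b(h^+)=0$. Therefore
\[
(\mu-\omega)(h^+)=\nu(h^+)=\frac{\nu(|h|)+\nu(h)}2\geq\frac{\|h\|}{64}\geq\frac{\mu(h^+)}{64}.
\]
By \eqref{eq:rho}, the set $I_j:=\{i:(\omega_{j-1})_i<\mu_i\}$ of indices with some reserve left satisfies
\begin{equation}\label{eq:reserve}
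\sum_{i\in I_j}\rho^{h_j}_i\geq\frac1{64}.
\end{equation}

\medskip\noindent\emph{Step 3: Every draw makes progress.}
Consider $i\in I_j$ with $\rho_i>0$, in the notation of stage $j$. If the first term attains the minimum in \eqref{eq:beta}, then $\rho_i=m_i(\xi_i+\zeta_i)/\eta$. Otherwise $i$ belongs to the set $I_j':=\{i\in I_j:(\omega_j)_i=\mu_i\}$ of indices whose reserve runs out at this stage. From \eqref{eq:reserve} and Lemma \ref{lem:envelope} we deduce that
\[
\frac1{64}\leq\frac{\alpha_j+\lambda_j}{\eta}+\sum_{i\in I_j'}\kappa_i.
\]
The sets $I_j'$ are pairwise disjoint. Summing over $j$ gives
\begin{equation}\label{eq:progress}
\Gamma:=\sum_{j=1}^\tau(\alpha_j+\lambda_j)\geq\eta\Bigl(\frac{\tau}{64}-2T\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: The total progress is bounded.}
Define the convex bodies $R_j:=Z(\mu/16+\mu-\omega_j+b_j)$. Then $R_0=17Q_0$, and \eqref{eq:inv1} gives $Q_j\subset R_j$. At stage $j$, the body $R^-:=Z(\mu/16+\mu-\omega_j+b_{j-1})$ is $\cG_{j-1}$-measurable and satisfies
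\[
R_{j-1}=R^-+Z(m),\qquad R_j=R^-+Z(\beta_X\delta_X).
\]
By \eqref{eq:segment} and \eqref{eq:add},
\begin{equation}\label{eq:outer}
\E[\vol R_j\mid\cG_{j-1}]=\vol R^-+\sum_im_i\Delta_{R^-}(v_i)\leq\vol R_{j-1}.
\end{equation}
Next, average the integrand in \eqref{eq:inv2} over $g$ and $-g$. Since $\cosh\geq1$ and $\omega_j\leq\mu$, we find that
\begin{equation}\label{eq:Glower}
G_j\geq\int_He^{-\|g\|/32}\,dg=2^{-T}G_0.
\end{equation}

Consider the three processes
\[
\frac{\vol Q_0}{\vol Q_j}\exp\Bigl(\frac15\sum_{l\leq j}\alpha_l\Bigr),\qquad
\frac{G_j}{G_0}\exp\Bigl(\frac1{128}\sum_{l\leq j}\lambda_l\Bigr),\qquad
\frac{\vol R_j}{\vol R_0},
\]
each held constant after time $\tau$. By \eqref{eq:drift} and \eqref{eq:outer} they are non-negative supermartingales starting at $1$. As $\tau\leq\n$, their final values have expectation at most $1$. By the arithmetic-geometric mean inequality, so does the geometric mean of those values.

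Using $Q_\tau\subset R_\tau$, $\vol R_0=17^T\vol Q_0$ and \eqref{eq:Glower}, we see that the product of the three final values is at least $34^{-T}e^{\Gamma/128}$. Markov's inequality for the geometric mean shows that, with probability at least $1-e^{-s}$,
\[
\Gamma\leq128(T\log34+3s).
\]
On this event \eqref{eq:progress} gives $\tau\leq128T+2^{13}\eta^{-1}(T\log34+3s)$. The theorem follows with $K_0:=2^{16}/\eta$.
\end{proof}

\section{The Online Carath\'eodory and Nested HOLGRIM Theorems}
\label{sec:main}

We now state the main results, comment on them, and derive them from Theorem \ref{thm:separation}. Put $K:=3K_0$. We have made no attempt to optimise this absolute constant.

\begin{theorem}[\textbf{Online Carath\'eodory}]\label{thm:online}
Let $\mu$ be a probability vector with positive entries on a finite set $I$, and let $s\geq0$. Starting from $S_0=\varnothing$, apply the \textbf{Nested Recombination Step} successively to subspaces $H_1\subset H_2\subset\cdots$ containing the constants, with any choice of witnesses. This gives sets $S_1\subset S_2\subset\cdots$ and probability vectors $b^t$ that have support $S_t$ and are exact on $H_t$.
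\begin{enumerate}[label=(\arabic*)]
\item Suppose that the input is oblivious and $\dim H_t\leq t+1$ for every $t$. Then, with probability at least $1-e^{-s}$,
\[
\#S_t\leq K(t+s)\qquad\text{for every }t\geq1.
\]
\item Suppose that each element of a set $\Sigma$ of cardinality $\Lambda$ carries a fixed list of at most $J\geq1$ functions on $I$. Let non-empty sets $P_1\subset P_2\subset\cdots\subset\Sigma$ be chosen adaptively, and let $H_t$ be spanned by the constants and the functions carried by $P_t$. Put $p_t:=\#P_t$. Then, with probability at least $1-e^{-s}$,
\[
\#S_t\leq K\Bigl(p_tJ+p_t\log\frac{e\Lambda}{p_t}+s\Bigr)\qquad\text{for every }t\geq1.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Nested HOLGRIM}]\label{thm:holgrim}
In the setting of Sections \ref{sec:lip} and \ref{sec:problem}, fix $\ep>0$, $q\in\{0,\ldots,k\}$ and $s\geq0$. Put
\[
r:=\min\Bigl\{1,\Bigl(\frac{\ep}{2Ccd^q}\Bigr)^{1/(\gamma-q)}\Bigr\},
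\]
and let $N$ be the largest cardinality of a subset of $\Sigma$ whose points are at mutual distances greater than $r$. Then \textbf{Nested HOLGRIM} stops after at most $N$ steps. The returned function $u$ has $\Lip(\gamma,\Sigma,W)$ norm at most $C$ and satisfies
\[
\max_{z\in\Sigma}\max_{l\leq q}\|\vph^{(l)}(z)-u^{(l)}(z)\|\leq\ep.
\]
The sets $S_t$ of features with non-zero weight in $u_t$ are nested. With probability at least $1-e^{-s}$, at every step $t$ that is performed,
\begin{equation}\label{eq:final}
\#S_t\leq K\Bigl(tcD+t\log\frac{e\Lambda}{t}+s\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Part (1) of Theorem \ref{thm:online} has the optimal order: if $\#I=t+1$ and $H_t=\R^I$, then every index is needed. Independent recombination at each step is deterministic if ties are broken by a fixed rule, and has cost at most $t(t+3)/2$. With Theorem \ref{thm:obstruction}, this shows that the optimal cost of $t$ oblivious constraints is $\Theta(t)$ for randomised rules and $\Theta(t^2)$ for deterministic rules.
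\end{remark}

\begin{remark}
For the family in Theorem \ref{thm:obstruction}, part (2) gives cost $O(tn\log n)$, against the lower bound $tn/2$. For greedy selection, take $\gamma\leq1$, $W=\R$ and $t=2n$ in Theorem \ref{thm:greedy}. Then $\log\Lambda$ is comparable to $n\log n$, and every implementation uses at least a constant multiple of $t\log\Lambda/\log\log\Lambda$ features. The logarithmic term in \eqref{eq:final} is thus necessary up to a doubly logarithmic factor. We do not know whether a different rule can save that factor.
\end{remark}

\begin{remark}
One can also keep the sparsity of the original \textbf{HOLGRIM} algorithm. After each \textbf{Nested Recombination Step}, thin $b^t$ by ordinary recombination before forming $u_t$, but retain $S_t$. Then $u_t$ involves at most $1+tcD$ features, as in \cite{LM24}. The proofs below still apply, and \eqref{eq:final} now bounds the number of distinct features in $u_1,\ldots,u_t$ together. In either version, if the values of $\vph$ on $\Sigma$ are supplied, then the first $t$ steps evaluate $f_i(z)$ for at most $\n t+\Lambda\#S_t$ pairs $(i,z)$.
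\end{remark}

\begin{remark}
Regularity allows the cardinality $\Lambda$ to be replaced by the packing number $N$. Fix a maximal subset $\Sigma'\subset\Sigma$ with mutual distances greater than $r$, and replace each greedy point by a nearest point of $\Sigma'$. The replacement is within distance $r$. It has not been selected before, since the proof below shows that the greedy point is further than $r$ from all earlier selections. The algorithm therefore still stops within $N$ steps, and Theorem \ref{thm:online} applied to $\Sigma'$ gives \eqref{eq:final} with $N$ in place of $\Lambda$. As $t\log(eN/t)\leq N$, the final support then has size at most $K(2cDN+s)$. For bounded $s$ this is an absolute constant multiple of the bound $1+cDN$ in \cite[Theorem 10.1]{LM24}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:online}]
Nesting holds by construction, and Lemma \ref{lem:positive} provides the vectors $b^t$. List the witnesses and draws from all the steps in the order in which they occur. They form a single separation process, where $\cG_{j-1}$ records everything that happens before the $j$th draw. By the end of step $t$ there have been exactly $\#S_t$ draws, and all their witnesses lie in $H_t$. Hence
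\begin{equation}\label{eq:dominate}
\#S_t\leq\tau_{H_t}.
\end{equation}

For (1), apply Theorem \ref{thm:separation} to each fixed space $H_t$, with $s+t\log2$ in place of $s$. The failure probabilities sum to at most $e^{-s}$. Outside these events, \eqref{eq:dominate} gives $\#S_t\leq K_0(t+1+t\log2+s)\leq K(t+s)$.

For (2), given a non-empty $P\subset\Sigma$, let $H_P$ be the span of the constants and the functions carried by $P$. This space is not random. With $p:=\#P$, apply Theorem \ref{thm:separation} to it with
\[
s_P:=s+\log\binom{\Lambda}{p}+p\log2
\]
in place of $s$. We have $\sum_Pe^{-s_P}\leq e^{-s}$ and $\binom\Lambda p\leq(e\Lambda/p)^p$. Thus, with probability at least $1-e^{-s}$, every non-empty $P$ satisfies
\[
\tau_{H_P}\leq K_0\Bigl(1+pJ+p\log\frac{e\Lambda}p+p\log2+s\Bigr)
\leq K\Bigl(pJ+p\log\frac{e\Lambda}p+s\Bigr).
\]
In particular this holds for each $P_t$, however it was selected. The conclusion follows from \eqref{eq:dominate}.
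\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holgrim}]
The number of steps is bounded by the point separation argument of \cite[Lemma 9.1]{LM24}. After step $t$, the difference $\psi:=\vph-u_t$ has norm at most $2C$, and all its components vanish on $P_t$. Suppose that $z\in\Sigma$ is within distance $r$ of some $z'\in P_t$. Then, for $l\leq q$,
\[
\|\psi^{(l)}(z)\|=\|R_l^\psi(z',z)\|\leq2Cr^{\gamma-l}\leq2Cr^{\gamma-q}\leq\frac{\ep}{cd^q}.
\]
If the algorithm continues, then $E^q_\psi(z_{t+1})>\ep/(cd^q)$. By \eqref{eq:compare}, the point $z_{t+1}$ is therefore further than $r$ from $P_t$. It follows that $\#P_t=t\leq N$ at every step. When the algorithm stops, \eqref{eq:compare} gives the claimed accuracy. The norm bound holds because $b^t$ is a probability vector. Finally, the nesting and \eqref{eq:final} follow from part (2) of Theorem \ref{thm:online} with $J:=cD$ and $p_t=t$.
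\end{proof}

\end{document}
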